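# CONVERGENCE OF THE BFGS METHOD TO SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is shown that the BFGS method, unlike the gradient method, need not avoid saddle points for almost all initial data. We construct a $C^\infty$ function of two variables with a nondegenerate saddle point that attracts an open set of initial points and positive definite initial matrices. Every step has size one and satisfies the strong Wolfe conditions with the customary constants.

We also show that this behavior requires unbounded inverse Hessian approximations. Let the function be real analytic and not quadratic, and let a Wolfe line search try the step size one first and use a countable set of step sizes. Then, for almost all initial points and matrices, a convergent run with bounded matrices has a limit that satisfies the second order necessary conditions. Analyticity can be replaced by a weaker hypothesis, which the example satisfies.

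AMS Subject Classification: 90C53, 90C26, 65K05

Key Words: Unconstrained minimization, variable metric method, saddle point, domain of attraction, Wolfe conditions.

## SIGNIFICANCE AND EXPLANATION

A minimization routine usually stops when the gradient is small. For a nonconvex function this can happen near a saddle point. In the case of the gradient method with small steps, a random start reduces the probability of convergence to a point with negative curvature to zero. One might expect the same of the BFGS method, because its matrices are positive definite and each step reduces the function.

This paper shows that the expectation is false for smooth functions. The method can converge to a saddle point although the line search accepts every full step, and small changes in the initial point and matrix do not prevent this. The paper also identifies a warning sign. Under mild conditions, and apart from initial data of probability zero, convergence to such a point is accompanied by unbounded growth of the matrices.

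## 1. Introduction

Let $z$ be a stationary point of a smooth function $F$ at which the Hessian matrix is positive definite. Broyden, Dennis and Moré [2] proved that the BFGS and DFP methods with step size one converge to $z$ from an open set of initial points $x_0$ and initial matrices $H_0$. Ritter [15] obtained this result for a whole class of updates. His main step is a proof that the matrices $H_j$ and their inverses remain bounded.

We consider the converse question for the BFGS method. Can a *strict saddle point*, that is, a stationary point at which the Hessian matrix has a negative eigenvalue, attract an open set of initial data, or a set of positive measure?

For the gradient method with a small constant step size the answer is no, by a theorem of Lee, Simchowitz, Jordan and Recht [9]. This has been extended to other first order methods [8], to the heavy ball method [14], and to a gradient method with backtracking [12]. These results rest on the stable manifold theorem. That theorem does not apply directly to the BFGS iteration, which is undefined at a stationary point and has no continuous extension there.

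Dai [4], [5] and Mascarenhas [11] showed that the BFGS method can fail on nonconvex functions; see also Diao [7] and, for the DFP method, [10]. The examples of Dai and Mascarenhas consist of particular runs whose gradients stay away from zero. They do not decide which stationary points are reached from typical initial data. To my knowledge that question has been open.

We prove two results.

* Theorem 1 states that, for almost all $(x_0,H_0)$, a run with bounded $\{H_j\}$ does not converge to a strict saddle point. The saddle points may be degenerate and need not be isolated. The theorem requires Assumption 1 below and a countable set of step sizes.
* Theorem 2, the main result, states that the conclusion is false without boundedness. For a $C^\infty$ function on $\mathbb R^2$ that satisfies Assumption 1, a nondegenerate saddle point attracts an open set of pairs $(x_0,H_0)$. The step size one is always accepted, provided the curvature constant of the line search is at least the usual value $0.9$.

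The function in Theorem 2 is not analytic. Whether an analytic example exists is not decided here.

Several tools come from earlier work. Lemma 1 uses a variant of the trace and determinant function of Byrd and Nocedal [3], here with an indefinite weight. Preservation of null sets under inverse images is used as in [8], [12]. Prescribing a run and then interpolating it by disjoint smooth corrections is a known technique; see, for instance, [16]. The additional step taken here is to choose the second derivatives at the iterates so that the prescribed run attracts all neighboring runs. This is a problem of nullification by output feedback, of the kind studied by Artstein and Weiss [1]. The version we need is proved in Lemma 8.

## 2. Preliminary results

We write $g_j=\nabla F(x_j)$ and denote the Hessian matrix by $G(x)$. A prime indicates transposition, and norms are Euclidean. Null sets of pairs $(x,H)$ refer to Lebesgue measure on the product of $\mathbb R^n$ and the space of symmetric matrices.

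**Assumption 1**

i) $F$ is twice differentiable on $\mathbb R^n$ and $G(x)$ is locally Lipschitz continuous.

ii) The pairs $(x,s)$ with $\nabla F(x+s)-\nabla F(x)=G(x)s$ form a null set.

Every real analytic function that is not a polynomial of degree at most two satisfies this assumption. Indeed, the set in ii) is then the zero set of a nonzero analytic map.

Let $0<c_1<1/2$ and $c_1<c_2<1$. With $s_j=x_{j+1}-x_j$, the Wolfe conditions are

$$F(x_{j+1})\le F(x_j)+c_1g_j's_j,\qquad g_{j+1}'s_j\ge c_2\,g_j's_j. \tag{2.1}$$

In the strong Wolfe conditions the second inequality is replaced by $|g_{j+1}'s_j|\le c_2|g_j's_j|$. Either version may be used throughout. The customary values are $c_1=10^{-4}$ and $c_2=0.9$; see [13].

**Algorithm**

Step 0: Choose $x_0$ and a symmetric positive definite $H_0$. Set $j=0$.

Step 1: Stop if $g_j=0$. Otherwise set $x_{j+1}=x_j-\sigma_jH_jg_j$. Take $\sigma_j=1$ if this value satisfies the Wolfe conditions. If not, take another $\sigma_j>0$ that does.

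Step 2: With $y_j=g_{j+1}-g_j$, set

$$H_{j+1}=V_j'H_jV_j+\frac{s_js_j'}{s_j'y_j},\qquad V_j=I-\frac{y_js_j'}{s_j'y_j}. \tag{2.2}$$

Increase $j$ by one and return to Step 1.

We use the abbreviations

$$B_j=H_j^{-1},\qquad e_j=g_j'H_jg_j,\qquad \alpha_j=\frac{y_j'H_jy_j}{s_j'y_j},\qquad \beta_j=\frac{s_j'B_js_j}{s_j'y_j}.$$

The following facts are standard [6], [13]. If $s_j'y_j>0$, as (2.1) implies, then $H_{j+1}$ is positive definite and

$$H_{j+1}y_j=s_j,\qquad \det H_{j+1}=\beta_j\det H_j,\qquad \alpha_j\beta_j\ge1. \tag{2.3}$$

The algorithm is invariant under linear changes of variables. Within a single iteration we often omit the index $j$ and write $+$ for $j+1$.

## 3. Runs with bounded matrices

The first lemma makes no assumption on the eigenvalues of the Hessian matrix at the limit.

**Lemma 1**

Let Assumption 1 i) hold. Suppose that a run is infinite, that $x_j\to z$, and that $\|H_j\|\le K$ for all $j$. Then $\nabla F(z)=0$, the sequence $\{B_j\}$ is bounded, $\sigma_j=1$ for all large $j$, and

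$$\sum_j\|x_j-z\|<\infty,\qquad \sum_j\frac{\|g_{j+1}\|^2}{\|g_j\|^2}<\infty .$$

Proof:

Put $G=G(z)$ and $\varepsilon_j=\|x_j-z\|+\|x_{j+1}-z\|$. Then

$$y=Gs+O(\varepsilon\|s\|),\qquad s'y=s'B_+s\ge\|s\|^2/K. \tag{3.1}$$

Hence $\alpha$ is bounded, and (2.2) gives

$$\operatorname{tr}(GH_+)=\operatorname{tr}(GH)-2\frac{y'HGs}{s'y}+(1+\alpha)\frac{s'Gs}{s'y}=\operatorname{tr}(GH)+1-\alpha+O(\varepsilon).$$

The numbers $\psi_j=\operatorname{tr}(GH_j)-\log\det H_j$ are bounded below. By (2.3),

$$\psi_{j+1}=\psi_j-\Delta_j+O(\varepsilon_j),\qquad \Delta_j=(\alpha_j-1-\log\alpha_j)+\log(\alpha_j\beta_j). \tag{3.2}$$

Both terms of $\Delta_j$ are nonnegative. Since $\varepsilon_j\to0$, we obtain

$$\Delta_0+\dots+\Delta_j=o(j). \tag{3.3}$$

Let $\vartheta=s'y/|g's|=\sigma/\beta$. By Taylor's theorem and (3.1),

$$F(x_+)-F(x)=-\sigma e\,\bigl[1-\vartheta(\tfrac12+O(\varepsilon))\bigr].$$

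Thus (2.1) implies $1-c_2\le\vartheta_j\le3$ for large $j$. From (2.2) we have $g'H_+g=(\alpha\beta+\beta-1)e$. Since $e_+=g'H_+g+2g's+s'y$, this gives

$$e_+/e=\alpha\beta-1+\beta(1-\vartheta)^2. \tag{3.4}$$

We claim that there is $\Delta^*>0$ such that $\sigma_j=1$ whenever $j$ is large and $\Delta_j\le\Delta^*$. If $\Delta$ is small, then $\beta$ is close to one, and $\sigma=\beta\vartheta$ is bounded away from zero. The trial step $\hat s=s/\sigma$ therefore tends to zero. It is parallel to $s$, so (3.1) yields

$$\frac{\nabla F(x+\hat s)'\hat s}{g'\hat s}=1-\frac{1+o(1)}{\beta},\qquad \frac{F(x+\hat s)-F(x)}{g'\hat s}=1-\frac{1+o(1)}{2\beta}.$$

Since $c_1<1/2$, the trial step is accepted. This proves the claim.

For these indices $\vartheta=1/\beta$, and (3.4) gives $e_+/e\le C\Delta$. For the other large indices we use $\alpha\beta\le\exp\Delta$ and $\beta\le\exp(1+\Delta)$. In both cases

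$$e_{j+1}/e_j\le C\Delta_j\exp\Delta_j. \tag{3.5}$$

By (3.3) and the inequality between the arithmetic and geometric means, $e_j^{1/j}\to0$. Moreover

$$\|s_j\|^2\le K\beta_j\vartheta_j^2e_j\le Ce_j\exp\Delta_j .$$

Hence $\|s_j\|^{1/j}\to0$, and $\sum\varepsilon_j<\infty$.

Now (3.2) shows that $\sum\Delta_j<\infty$ and that $\psi_j$ is bounded above. It follows that $\det H_j$ is bounded away from zero, so $\{B_j\}$ is bounded. The remaining statements follow from the claim and (3.5). ∎

**Lemma 2**

Under the hypotheses of Lemma 1, let $E_j=I-H_jG(z)$. Then the ordered eigenvalues of $E_j^2$ converge. If $G(z)$ has a negative eigenvalue, the largest limit exceeds one.

Proof:

Write $G=G(z)$. The eigenvalues are real because $B_jE_j$ is symmetric. For large $j$ define the projection $\Pi=ss'G/s'Gs$, which is bounded by (3.1). From (2.2) and (3.1),

$$E_+=(I-\Pi)E(I-\Pi)+O(\varepsilon).$$

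Put $r=\|g_+\|/\|g\|+\varepsilon$. Since $\sigma=1$, we have $s-Hy=-Hg_+$, and so $\|Es\|=O(r\|s\|)$. As $GE$ is symmetric, both $E\Pi$ and $\Pi E$ are $O(r)$.

For $k\ge2$ we have $\operatorname{tr}E_+^k=\operatorname{tr}(E-\Pi E)^k+O(\varepsilon)$. In the expansion, a term with exactly one factor $\Pi E$ has, up to sign, the trace of $(\Pi E)E^{k-2}(E\Pi)$. This is $O(r^2)$, and so are the terms with two or more such factors. Therefore

$$\operatorname{tr}E_{j+1}^k-\operatorname{tr}E_j^k=O(r_j^2+\varepsilon_j),$$

which is summable by Lemma 1. The power sums of the eigenvalues of $E_j^2$ thus converge, and hence so do the ordered eigenvalues.

The largest eigenvalue of $E_j$ is $1-\min_{\xi\ne0}\xi'G\xi/\xi'B_j\xi$. Since $\{B_j\}$ is bounded, the last statement follows. ∎

The next lemma takes the place of the stable manifold theorem.

**Lemma 3**

For every $K>1$ there is $\varepsilon>0$ with the following property. Let $1<\rho\le K$, let $G$ be symmetric with $\|G\|\le K$, and let $U$ be a ball on which $\|G(x)-G\|\le\varepsilon$. Let $\mathcal N$ be the set of pairs $(x_0,H_0)$ for which the iteration with step size one is infinite, has positive definite matrices, and satisfies the following conditions for all $j$:

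i) $x_j\in U$, $\ \|H_j\|\le K$, $\ \|B_j\|\le K$, and $\|g_{j+1}\|\le\varepsilon\|g_j\|$.

ii) The eigenvalues of $(I-H_jG)^2$ have distance at least $1/K$ from $\rho$, and one of them exceeds $\rho$.

Then $\mathcal N$ is a null set.

Proof:

Consider two such runs with the same $H_0$, and mark the second by a tilde. Put

$$E_j=I-H_jG,\qquad \xi_j=\tilde x_j-x_j,\qquad \nu_j=\max\{\|g_j\|,\|\tilde g_j\|\}\,\|\tilde H_j-H_j\| .$$

The constants below depend only on $K$. We have

$$\xi_+=\xi-H(\tilde g-g)-(\tilde H-H)\tilde g=E\xi+O(\varepsilon\|\xi\|+\nu). \tag{3.6}$$

Consequently $\tilde s-s$ and $\tilde y-y$ are $O(\|\xi\|+\nu)$.

The update (2.2) is a Lipschitz function of $H$, $s/\|s\|$ and $y/\|s\|$, because these are bounded and $s'y\ge\|s\|^2/K$. The normalized vectors of the two runs differ by $O(\|\xi\|+\nu)/\max\{\|s\|,\|\tilde s\|\}$. Since $\|s\|$ and $\|g\|$ are comparable, i) gives

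$$\nu_+\le C\varepsilon(\|\xi\|+\nu). \tag{3.7}$$

Also $H_+-H=O(\|s-Hy\|/\|s\|)=O(\varepsilon)$.

Define $Q_j(\xi)=\xi'B_j(E_j^2-\rho I)\xi$. By ii),

$$Q_j(E_j\xi)-\rho\,Q_j(\xi)=\xi'B_j(E_j^2-\rho I)^2\xi\ge K^{-3}\|\xi\|^2 .$$

The matrices of $Q_{j+1}$ and $Q_j$ differ by $O(\varepsilon)$. For small $\varepsilon$, (3.6) therefore gives

$$Q_{j+1}(\xi_{j+1})\ge\rho\,Q_j(\xi_j)+\tfrac12K^{-3}\|\xi_j\|^2-C_1\nu_j^2 .$$

Let $W_j=Q_j(\xi_j)-(C_1+1)\nu_j^2$. If $\varepsilon$ is small enough, (3.7) implies $W_{j+1}\ge\rho W_j$. The sequence $\{W_j\}$ is bounded above, so $W_0\le0$. Since $\nu_0=0$, this means that $Q_0(\xi_0)\le0$.

By ii) there is a direction, depending only on $H_0$, on which $Q_0$ is positive. For fixed $H_0$, each line with this direction contains at most one $x_0$ with $(x_0,H_0)\in\mathcal N$. As $\mathcal N$ is a Borel set, Fubini's theorem completes the proof. ∎

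For fixed $\sigma>0$ let $T_\sigma(x,H)=(x_+,H_+)$ denote one iteration with step size $\sigma$. This is a $C^1$ map on the open set where $H$ is positive definite and $s'y>0$.

**Lemma 4**

Under Assumption 1, the inverse image of a null set under $T_\sigma$ is a null set.

Proof:

It suffices to show that the derivative of $T_\sigma$ is nonsingular almost everywhere. The range of $V$ is the orthogonal complement of $s$, and $g's\ne0$. Hence, for symmetric $A$,

$$Ag=0\ \text{ and }\ V'AV=0\quad\text{imply}\quad A=0. \tag{3.8}$$

Let $(\delta x,\delta H)$ lie in the kernel of the derivative. Differentiating $H_+y=s$ gives $(H_+G(x)-I)\delta x=0$. If

$$\det(H_+G(x)-I)\ne0, \tag{3.9}$$

then $\delta x=0$. It follows that $\delta s=\delta y=0$, and then $\delta H=0$ by (3.8). It remains to prove (3.9) almost everywhere.

Fix $x$ with $g\ne0$, and fix $s$ with $g's<0$, $s'y>0$ and $y\ne G(x)s$. By (3.8) and a count of dimensions, $H\mapsto H_+$ is an affine bijection from the symmetric matrices with $\sigma Hg=-s$ onto those with $H_+y=s$.

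Any nonzero vector can be mapped to any other by a nonsingular symmetric matrix, namely a multiple of a reflection or of the identity. Thus neither $\det B$ nor $\det(B-G(x))$ vanishes identically on the affine space of symmetric $B$ with $Bs=y$. Choose $B$ in this space for which both are nonzero. Then $H_+=B^{-1}$ satisfies (3.9).

The left side of (3.9) is therefore a nonzero polynomial on $\{H:\sigma Hg=-s\}$. The lemma follows from Assumption 1 ii) and Fubini's theorem. ∎

**Theorem 1**

Let Assumption 1 hold, and let all step sizes belong to a fixed countable set, as in a line search by doubling and bisection. Then the following is true for almost all $(x_0,H_0)$. If the algorithm stops at $z$, or if $x_j\to z$ and $\{H_j\}$ is bounded, then $\nabla F(z)=0$ and $G(z)$ is positive semidefinite.

Proof:

Stationarity follows from Step 1 or Lemma 1.

Consider the sets $\mathcal N$ of Lemma 3 for which $K$ is an integer, $\rho$ and the entries of $G$ are rational, and $U$ has rational center and radius. Let $\mathcal N^*$ be their union, together with all pairs $(x,H)$ in which $x$ is a strict saddle point. Near a strict saddle point the stationary points lie on a $C^1$ hypersurface. Hence $\mathcal N^*$ is a null set.

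Suppose that an infinite run with bounded matrices converges to a strict saddle point $z$. By Lemma 2 there is a rational $\rho>1$ that differs from all limits of the eigenvalues of $E_j^2$ and is less than the largest limit. Choose first $K$ large, then $G$ close to $G(z)$, and then a small ball $U$ with $z$ in its interior. Lemmas 1 and 2 show that $(x_j,H_j)$ lies in the corresponding set $\mathcal N$ for large $j$.

Thus every exceptional pair $(x_0,H_0)$ is mapped into $\mathcal N^*$ by a finite composition of maps $T_\sigma$. There are countably many such compositions, and Lemma 4 applies to each factor. ∎

## 4. An attracting saddle point

From now on $n=2$, $x=(u,v)'$, all step sizes are one, and

$$F(x)=uv+f(u). \tag{4.1}$$

Derivatives of $f$ are denoted by dots, so $\nabla F(x)=(v+\dot f(u),u)'$. We shall construct $f\in C^\infty$ with all derivatives zero at $0$. The origin is then the only stationary point, and the Hessian matrix there has the eigenvalues $1$ and $-1$.

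The values of $\dot f$, $\ddot f$ and $f$ at the iterates serve different purposes. The first derivatives determine the run. The second derivatives make it attracting. The function values ensure sufficient decrease.

We begin by choosing coordinates for the iteration. If $h_j=u_{j+1}-u_j\ne0$, define $m_j,b_j,D_j,\eta_j$ by

$$s_j=h_j(1,m_j)',\qquad b_j=m_ju_j-v_j,\qquad D_j=\det H_j,\qquad \eta_j=D_je_j/h_j^2 .$$

Since $g_j's_j=-e_j$, the slope $\dot f(u_j)$ equals

$$\varphi_j=b_j-2m_ju_j-\eta_jh_j/D_j. \tag{4.2}$$

A *state* is a vector $Y_j=(u_j,u_{j+1},D_j,\eta_j,m_j,b_j)$ with $h_j\ne0$, $D_j>0$ and $\eta_j>0$. By (4.2), a state determines $x_j$, $s_j$ and $g_j$, with $g_j's_j<0$. It also determines $H_j$. Indeed, if $a'p>0$, the unique positive definite matrix with determinant $D>0$ that maps $a$ to $p$ is

$$\frac{pp'+D\,a^\perp(a^\perp)'}{a'p},\qquad a^\perp=(-a_2,a_1)'. \tag{4.3}$$

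**Lemma 5**

Let $Y_j$ be a state and let $\tau_j>0$. Suppose that $\dot f(u_j)=\varphi_j$ and

$$\dot f(u_{j+1})=\varphi_j+h_j\Bigl(\frac{\eta_j}{\tau_jD_j}-2m_j\Bigr). \tag{4.4}$$

Then $s_j'y_j>0$ and

$$g_{j+1}'s_j=(1-1/\tau_j)\,g_j's_j. \tag{4.5}$$

Provided that $h_{j+1}\ne0$, the next state is given by

$$\begin{aligned}
D_{j+1}&=\tau_jD_j,& u_{j+2}&=(1+D_{j+1})(u_j+\tau_jh_j),\\
\eta_{j+1}&=\eta_j\,\frac{1+D_{j+1}u_{j+1}^2/h_{j+1}^2}{1+D_{j+1}},\quad& m_{j+1}&=m_j-\eta_j\,\frac{u_j+\tau_jh_j}{h_{j+1}},\\
b_{j+1}&=b_j+u_{j+1}(m_{j+1}-m_j).
\end{aligned}\tag{4.6}$$

Proof:

By (4.4), $y=h(\mu,1)'$ with $m+\mu=\eta/(\tau D)$. Hence $s'y=h^2(m+\mu)=e/\tau$. This gives (4.5) and, by (2.3), $D_+=\tau D$.

Put $\bar u=u+\tau h$. The vector $\bar g=g+\tau y$ is orthogonal to $s$, so $\bar g=\bar u(-m,1)'$. Applying (4.3) to $H_+y=s$, we find $H_+\bar g=D_+\bar u(-1,\mu)'$. Since $g_+=\bar g+(1-\tau)y$,

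$$s_+=(\tau-1)h\,(1,m)'+D_+\bar u\,(1,-\mu)',\qquad e_+=(m+\mu)\bigl[(\tau-1)^2h^2+D_+\bar u^2\bigr].$$

The two components of $s_+$ give the formulas for $u_{j+2}$ and $m_+$. The formula for $b_+$ follows from $v_+=mu_+-b$. Finally, substituting $(\tau-1)h=h_+-D_+\bar u$ and $\bar u=(u_++h_+)/(1+D_+)$ into $e_+$ gives the formula for $\eta_+$. ∎

An *orbit* is a sequence of states and positive numbers $\tau_j$ that satisfies (4.6). Along an orbit the right side of (4.4) equals $\varphi_{j+1}$. An orbit is therefore a BFGS run for every $f$ with $\dot f(u_j)=\varphi_j$ for all $j$. For $p,q>0$, orbits are preserved by the scaling

$$(u_j,D_j,\eta_j,m_j,b_j,\varphi_j)\mapsto(pu_j,\ D_j,\ q\eta_j,\ qm_j,\ pqb_j,\ pq\varphi_j). \tag{4.7}$$

A *variation* of an orbit is a solution $(\delta Y_j,\delta\tau_j)$ of the linearization of (4.6). It determines $\delta\varphi_j$ through (4.2).

**Lemma 6**

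There is an integer $M\ge3$ such that, for a dense set of data $(u_0,u_1,D_0,\tau_0,\dots,\tau_{M-1})$, every orbit segment with these data has the following properties.

i) The derivative of $Y_M$ with respect to $(\tau_0,\dots,\tau_{M-1})$ has rank six.

ii) A variation with $\delta u_0=\dots=\delta u_4=0$ and $\delta\varphi_0=\dots=\delta\varphi_3=0$ has $\delta Y_0=0$ and $\delta\tau_0=\delta\tau_1=\delta\tau_2=0$.

Proof:

The quantities $\eta_j$, $m_j-m_0$ and $b_j-b_0$ are proportional to $\eta_0$. Hence neither property depends on $\eta_0,m_0,b_0$. Each property says that a matrix of rational functions of the data has full rank. It is therefore enough to verify each at one point. We put $D_0=a$ and let $a\to0$.

i) Take $\eta_0=1$ and $m_0=b_0=0$, and put $d_k=\tau_0\cdots\tau_{k-1}$. The functions

$$u_M,\quad u_{M+1},\quad \log d_M,\quad -m_M,\quad -b_M,\quad a^{-1}\log\eta_M$$

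extend analytically to $a=0$. There $\tau_k=(u_{k+2}-u_k)/h_k$, so $u_2,\dots,u_{M+1}$ can replace the $\tau_k$ as variables. The last four functions become

$$L_1=\sum_{k=0}^{M-1}\log\frac{u_{k+2}-u_k}{h_k},\quad L_2=\sum_{k=1}^M\frac{u_{k+1}}{h_k},\quad L_3=\sum_{k=1}^M\frac{u_ku_{k+1}}{h_k},\quad L_4=\sum_{k=1}^Mt_k,$$

where $t_k=d_k(u_k^2/h_k^2-1)$. We must show that their gradients with respect to $u_2,\dots,u_{M-1}$ are linearly independent.

Choose $u_0=0$, with $h_k=1$ for even $k$ and $h_k=2$ for odd $k$. Then $\tau_k$ alternates between $3$ and $3/2$. Let $j$ be even with $2\le j<M$, and write $\partial=\partial/\partial u_j$. We find

$$\partial L_1=\tfrac12,\qquad \partial L_2=(u_j+1)-\tfrac14(u_j-2),\qquad \partial L_3=(u_j+1)^2-\tfrac14(u_j-2)^2 .$$

Since $u_j=3j/2$, these are polynomials in $j$ of degrees $0$, $1$ and $2$.

Furthermore, $\partial\log d_k$ equals $0$ for $k<j-1$, $\frac13$ for $k=j-1$, $-\frac16$ for $k=j$, and $\frac12$ for $k>j$. Thus

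$$\partial L_4-L_4\,\partial L_1=-\tfrac12\sum_{k=1}^jt_k+\tfrac13t_{j-1}-\tfrac16t_j-\tfrac14d_{j-1}u_{j-1}^2+2d_ju_j(u_j+1).$$

The right side does not depend on $M$. After division by $d_ju_j^2$ it tends, as $j\to\infty$, to

$$-\tfrac34+\tfrac1{18}-\tfrac16-\tfrac16+2=\tfrac{35}{36}.$$

As $d_j=(9/2)^{j/2}$, it is not a polynomial in $j$. The four gradients are therefore independent for some $M$. By continuity, i) holds for small $a>0$.

ii) Choose $u_k=k$ for $0\le k\le4$. With these values fixed, (4.6) becomes

$$D_k=D_{k-1}\Bigl(\frac{k+1}{1+D_k}-(k-1)\Bigr).$$

By the implicit function theorem, this determines $D_1,D_2,D_3$ as analytic functions of $a$ that vanish at $a=0$. It also determines their variations in terms of $\delta a$. We obtain

$$D_k=2^ka\Bigl[1-a\sum_{i=1}^k2^{i-1}(i+1)+O(a^2)\Bigr],\qquad \frac{\eta_k}{\eta_0}=1+a\sum_{i=1}^k2^i(i^2-1)+O(a^2),$$

$$\frac{m_k-m_0}{\eta_0}=-\sum_{i=1}^k(i+1)+O(a),\qquad \frac{b_k-b_0}{\eta_0}=-\sum_{i=1}^ki(i+1)+O(a).$$

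Hence

$$\varphi_k=b_0-2km_0+\eta_0\bigl[-2^{-k}/a+w_k+O(a)\bigr],\qquad (w_0,\dots,w_3)=(0,1,7,\tfrac{43}2),$$

with analytic remainders.

The Jacobian matrix of $(\varphi_0,\dots,\varphi_3)$ with respect to $(b_0,m_0,\eta_0,a)$ is nonsingular for small $a>0$ if the vectors $(1)$, $(k)$, $(2^{-k})$ and $(w_k)$, $0\le k\le3$, are independent. The second differences of the last two vectors are $(\frac14,\frac18)$ and $(5,\frac{17}2)$. These are not proportional, which proves ii). ∎

We next construct a cycle in which $u_j$ and $D_j$ return to their initial values while $\eta_j$ is reduced. Put $\zeta_j=h_j/(D_ju_j)$. By (4.6),

$$\frac{u_+}{u}=1+D\zeta,\qquad \zeta_+=\frac{1+(1-1/\tau+\tau D)\zeta}{1+D\zeta},\qquad \frac{\eta_+}{\eta}=\frac{1+1/(D_+\zeta_+^2)}{1+D_+}. \tag{4.8}$$

In particular,

$$\tau=1\quad\text{implies}\quad D_+=D,\qquad \zeta_+=1,\qquad \eta_+=\eta/D. \tag{4.9}$$

**Lemma 7**

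There are an integer $N$ and orbit segments $Y_0,\dots,Y_N$, depending smoothly on a parameter $P$ near $1$, with the following properties. The state $Y_0$ does not depend on $P$. All $u_j$ are positive, all $\tau_j$ lie in $[3/5,9]$, and

$$(\zeta_N,D_N)=(\zeta_0,D_0),\qquad u_0=1,\qquad u_N=P .$$

Moreover, for $P=1$:

i) $\eta_N<\eta_0$.

ii) The numbers $u_0,\dots,u_{N-1}$ are distinct.

iii) In every step, $\partial u_{j+2}/\partial\tau_j\ne0$ for fixed $Y_j$.

iv) Some $M$ consecutive steps have the properties in Lemma 6.

Proof:

We start from $(\zeta,D)=(1,D^*)$, where $D^*=6^{-\ell}/3$, and proceed in six stages.

(a) Take $\ell$ steps with $\tau=6$. In each of them,

$$6-\zeta_+=\frac56\cdot\frac{6-\zeta}{1+D\zeta}.$$

Thus $1\le\zeta<6$ throughout. The final pair $(\zeta,D)$ tends to $(6,\frac13)$ as $\ell\to\infty$.

(b) Take one step with $\tau=3/5$. The resulting pair tends to $(-\frac35,\frac15)$. The ratios $1+D\zeta$ at the ends of (a) and (b) therefore tend to $3$ and $22/25$. Fix $\ell$ so large that the first ratio exceeds $2$ and the second has the form $1-1/\tau^*$ with $8<\tau^*<9$.

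(c) Take one step with $\tau=\tau^*-\theta$, where $0<\theta\le\theta_0$ and $\theta_0$ is small. The new determinant is $D(\theta)=(\tau^*-\theta)/5>8/5$. By (4.6) the new value of $1+D\zeta$ is

$$\theta\,\frac{1+D(\theta)}{\tau^*-1}.$$

(d) Take $L$ steps with $\tau=1$. Each leads to the pair $(1,D(\theta))$.

(e) Take $k$ steps with $\tau=(D^*/D(\theta))^{1/k}$, where $k$ is fixed so that $3/5<\tau<1$ for all $\theta\in[0,\theta_0]$. By (4.8), $\zeta$ stays in $(0,1]$. One further step with $\tau=1$ returns to $(1,D^*)$.

(f) Take $M+2$ steps with factors $\tau$ close to one, then one step that restores $D=D^*$, and then one step with $\tau=1$. This returns to $(1,D^*)$, with $\zeta>0$ throughout. At the value $(1,1)$ of the first two factors, the derivative of $(\zeta,D)$ after two steps with respect to these factors is

$$\begin{pmatrix}0&1\\ D^*&D^*\end{pmatrix}.$$

This matrix is nonsingular. By Lemma 6 and (4.7), the $M+2$ factors can therefore be chosen so that iv) holds. The choice does not involve $\theta$ or $L$.

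Over the whole cycle, (4.8) and (4.9) give

$$\frac{u_N}{u_0}=\theta\,C_1(\theta)\,(1+D(\theta))^L,\qquad \frac{\eta_N}{\eta_0}=C_2(\theta)\,D(\theta)^{-L}.$$

Here $C_1$ and $C_2$ are smooth and positive on $[0,\theta_0]$ and do not depend on $L$. For large $L$ the second quotient is less than one, and the first equals one at some $\theta=O(2^{-L})$. At that point the logarithmic derivative of the first quotient is $1/\theta+O(L)>0$. Hence $P=u_N/u_0$ is a smooth local parameter, and i) holds.

Let $P=1$. Read cyclically from its minimum, the sequence $u_j$ increases strictly to its maximum, the last increase being by a factor greater than $2$. It then decreases by the factor $1-1/\tau^*>1/2$, and the next step returns to the minimum. This proves ii).

Finally,

$$\frac{\partial u_{j+2}}{\partial\tau_j}=\frac{D_ju_{j+2}}{1+D_{j+1}}+(1+D_{j+1})h_j .$$

This is positive if $h_j>0$. In the two steps with $h_j<0$ we have $h_j/u_j<-1/9$ and $u_{j+2}/u_j=O(\theta)$. For large $L$ the derivative is then negative. This proves iii). ∎

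Repeat the cycle with $P=1$ indefinitely. The increments of $m_j$ and $b_j$ are then summable. Choose $m_0$ and $b_0$ so that $m_j\to0$ and $b_j\to0$. We call the result the *periodic orbit*. Its state $Y_{j+N}$ is obtained from $Y_j$ by the scaling (4.7) with $p=1$ and $q=\eta_N/\eta_0$.

A second derivative $\ddot f(u_j)=\gamma_j\eta_j$ imposes the relation

$$\delta\varphi_j=\gamma_j\eta_j\,\delta u_j \tag{4.10}$$

on a variation. By (4.4), $\partial\varphi_j/\partial\tau_{j-1}\ne0$. Thus (4.10) determines $\delta\tau_{j-1}$, and hence $\delta Y_j$, as a linear function of $\delta Y_{j-1}$.

**Lemma 8**

There are a multiple $N^*$ of $N$ and numbers $\gamma_1,\dots,\gamma_{N^*}$ with the following property. Every variation of the periodic orbit that satisfies (4.10) for $1\le j\le N^*$ has $\delta Y_{N^*}=0$.

Proof:

We first record two facts about variations that are not restricted by (4.10).

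Given $Y_{j+1}$ and $u_j$, the equations (4.6) can be solved successively for $\tau_j,D_j,\eta_j,m_j,b_j$. Thus $(Y_j,\tau_j)\mapsto(Y_{j+1},u_j)$ is a local diffeomorphism. This gives the first fact.

(A) In one step of a variation, $\delta Y_{j+1}$ and $\delta u_j$ can be prescribed arbitrarily.

Any $2N$ consecutive steps contain a segment with property i) of Lemma 6. Together with (A), this gives the second fact.

(B) If $q\ge p+2N$, any values of $\delta Y_p$ and $\delta Y_q$ can be joined by a variation.

We now show that a given vector $\delta Y_p$ can be mapped to zero by a suitable choice of finitely many numbers $\gamma_{p+1},\gamma_{p+2},\dots$. As long as $\delta u_j=0$, take $\gamma_j=0$, so that $\delta\varphi_j=0$. If this continues indefinitely, the variation becomes zero by Lemma 6 ii). Otherwise, after increasing $p$, we may assume that $\delta u_{p+1}\ne0$.

Put $q=p+4N$. Let $\mathcal A$ be the affine space of variations with the given $\delta Y_p$ and with $\delta Y_q=0$. It is nonempty by (B). For each $k$ with $p+2\le k<q$ there is a variation with $\delta Y_p=\delta Y_q=0$ and $\delta u_k\ne0$, as follows.

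* If $k\le p+2N$, keep $\delta Y_j=0$ for $j\le k-2$ and take $\delta\tau_{k-2}\ne0$. Then $\delta u_k\ne0$ by Lemma 7 iii). Join $\delta Y_{k-1}$ to $\delta Y_q=0$ by (B).
* If $k>p+2N$, use (A) to find a step with $\delta u_k=1$ and $\delta Y_{k+1}=0$. Join $\delta Y_p=0$ to the resulting $\delta Y_k$ by (B), and continue with zeros.

Consequently none of the affine functions $\delta u_k$, $p<k<q$, vanishes identically on $\mathcal A$. Choose an element of $\mathcal A$ at which all of them are nonzero. Define $\gamma_k=\delta\varphi_k/(\eta_k\delta u_k)$ for $p<k<q$, and $\gamma_q=0$. The chosen variation satisfies (4.10), so the given vector is mapped to zero.

Apply this construction to a nonzero vector in the range of the linear map $\delta Y_0\mapsto\delta Y_p$ defined by the numbers chosen so far. The rank drops by at least one. After at most six applications the map is zero. Further values $\gamma_j=0$ complete the sequence to a multiple of $N$. ∎

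The periodic orbit itself cannot be realized by a function $f$, because it returns to the same values of $u$ with different slopes. We remove this obstacle by letting $u_j$ tend slowly to zero.

**Theorem 2**

There is a function $f\in C^\infty(\mathbb R)$, with all derivatives zero at $0$, such that $F(u,v)=uv+f(u)$ satisfies Assumption 1 and has the following property. For every neighborhood $U$ of the origin there is a nonempty open set of pairs $(x_0,H_0)$, with $H_0$ positive definite, from which the BFGS iteration with step size one is well defined and infinite, and satisfies:

i) For all $j$, $x_j\in U$, $H_j$ is positive definite, and

$$F(x_{j+1})\le F(x_j)+g_j's_j,\qquad |g_{j+1}'s_j|\le0.9\,|g_j's_j| .$$

ii) The sequence $\{x_j\}$ converges to the origin, which is a nondegenerate saddle point of $F$.

In particular, these are the runs of the algorithm for every admissible $c_1$ and every $c_2\ge0.9$, with either version of the Wolfe conditions.

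Proof:

*A reference orbit.* Let $\omega_l(P)$, $0\le l<N$, be the values $u_l$ in Lemma 7. For $i\ge i_0$, with $i_0$ large, we shall choose

$$R_i\in[\,i^{-1},\ i^{-1}+i^{-3}\,].$$

Put $P_i=R_{i+1}/R_i$, so that $P_i=1-i^{-1}+O(i^{-2})$. Using (4.7), concatenate the cycles with parameters $P_i$. This gives an orbit, indexed by $j\ge i_0N$, with

$$u_{iN+l}=R_i\,\omega_l(P_i).$$

The numbers $ju_j$ lie between two positive constants. By Lemma 7 i), $\eta_j=O(\lambda^j)$ for some $\lambda<1$. Choose the initial values of $m$ and $b$ so that $m_j\to0$ and $b_j\to0$. Then

$$m_j=\sum_{k\ge j}\eta_k\frac{u_k+\tau_kh_k}{h_{k+1}},\qquad b_j=\sum_{k\ge j}\eta_ku_{k+1}\frac{u_k+\tau_kh_k}{h_{k+1}} .$$

Since $P_i\to1$, dominated convergence shows that the quantities

$$\tau_j,\qquad D_j,\qquad \frac{u_{j+1}}{u_j},\qquad \frac{m_j}{\eta_j},\qquad \frac{b_j}{\eta_ju_j} \tag{4.11}$$

differ by $o(1)$ from their values on the periodic orbit. In particular, $v_j$ and $\varphi_j$ are $O(\eta_ju_j)$, and $x_j\to0$.

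*Separation of the points.* We choose the $R_i$ so that

$$|u_j-u_k|\ge c\,k^{-6}\qquad\text{for } j<k, \tag{4.12}$$

where $c>0$ does not depend on $i_0$.

For points in the same cycle or in adjacent cycles this holds for every choice. If the indices $l$ differ, it follows from Lemma 7 ii). If they agree, the quotient of the two points is $1-i^{-1}+O(i^{-2})$.

For the other pairs, take the $R_i$ independent and uniformly distributed on their intervals. A point of cycle $i$ is a function of $(R_i,R_{i+1})$. Its derivative in the direction $(1,1)$ is $\omega_l(P_i)+O(1/i)$, which is bounded away from zero. The probability that it lies within $i^{-6}$ of a given number is therefore $O(i^{-3})$.

The $O(i)$ points of the cycles with index at most $i-2$ are independent of $(R_i,R_{i+1})$. Hence the total probability of a violation is $O(\sum_{i\ge i_0}i^{-2})$. This is less than one for large $i_0$, so (4.12) can be achieved.

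For large $i_0$ the intervals $I_j=[u_j-j^{-7},u_j+j^{-7}]$ are then disjoint. Indeed, there is a constant $C$ such that $u_k\le u_j/2$ for $k>Cj$, and (4.12) applies for $j<k\le Cj$.

*The function.* Extend the numbers $\gamma_j$ of Lemma 8 with period $N^*$. Put

$$f_j=2\sum_{k\ge j}e_k-u_jv_j,\qquad\text{where } e_k=\eta_kh_k^2/D_k .$$

Let $\chi\in C^\infty$ have support in $[-1,1]$ and equal one on $[-\frac12,\frac12]$. Define

$$f(u)=\sum_j\chi\bigl(j^7(u-u_j)\bigr)\Bigl[f_j+\varphi_j(u-u_j)+\tfrac12\gamma_j\eta_j(u-u_j)^2\Bigr]. \tag{4.13}$$

The derivative of order $r$ of the $j$-th term is $O(j^{7r}\lambda^j)$. Hence $f\in C^\infty$, and all its derivatives vanish at zero. By Lemma 5 the reference orbit is a BFGS run for (4.1). Along this run,

$$F(x_j)-F(x_{j+1})=2e_j. \tag{4.14}$$

*Attraction.* For a neighboring run, marked by a tilde, define

$$Z_j=\Bigl(\frac{\tilde u_j-u_j}{u_j},\ \frac{\tilde u_{j+1}-u_{j+1}}{u_j},\ \tilde D_j-D_j,\ \frac{\tilde\eta_j-\eta_j}{\eta_j},\ \frac{\tilde m_j-m_j}{\eta_j},\ \frac{\tilde b_j-b_j}{\eta_ju_j}\Bigr).$$

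As long as $\tilde u_j$ lies in the middle half of $I_j$, (4.13) gives

$$\tilde\varphi_j=\varphi_j+\gamma_j\eta_j(\tilde u_j-u_j).$$

By (4.4), (4.6) and (4.7), $Z_{j+1}$ is then a smooth function of $Z_j$, of $\gamma_{j+1}$, and of the quantities (4.11). The last two sets of arguments approach a finite set of regular values. Therefore, uniformly for large $j$ and small $Z_j$,

$$Z_{j+1}=A_jZ_j+O(\|Z_j\|^2). \tag{4.15}$$

Here $A_j$ differs by $o(1)$ from the corresponding matrix for the periodic orbit under (4.10), which has period $N^*$ in $j$. By Lemma 8,

$$A_{(k+1)N^*-1}\cdots A_{kN^*}\to0\qquad\text{as } k\to\infty .$$

Let $J$ be a sufficiently large multiple of $N^*$. For small $Z_J$ it follows that

$$\|Z_j\|\le C\,2^{-(j-J)/N^*}\|Z_J\|, \tag{4.16}$$

as long as the iterates remain in the middle halves of the intervals. The lengths of these intervals decrease only like a power of $j$. By induction, the iterates remain there for all $j\ge J$ if $Z_J$ is sufficiently small.

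The vector $Z_J$ depends continuously on $(\tilde x_J,\tilde H_J)$. Thus (4.16) holds for all pairs in an open neighborhood of $(x_J,H_J)$. All these runs converge to the origin. If $J$ is large and the neighborhood is small, they stay in $U$. We take this neighborhood as the set of initial data.

*The Wolfe conditions.* We have $\tilde\tau_j=\tau_j+O(\|Z_j\|)$ and $3/5\le\tau_j\le9$. For a sufficiently small neighborhood this gives $\tilde\tau_j>0$ and $|1-1/\tilde\tau_j|\le0.9$. By Lemma 5, the matrices are positive definite and the second inequality in i) holds.

Since $v_j$ and $\varphi_j$ are $O(\eta_ju_j)$,

$$F(\tilde x_j)-F(x_j)=O(\eta_ju_j^2\|Z_j\|),\qquad \tilde e_j=e_j\bigl(1+O(\|Z_j\|)\bigr).$$

The numbers $e_j$, $e_{j+1}$ and $\eta_ju_j^2$ are comparable, uniformly in $j$. After the neighborhood is reduced once more, (4.14) gives $F(\tilde x_j)-F(\tilde x_{j+1})\ge\tilde e_j$. This is the first inequality in i).

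*Assumption 1.* Part i) is clear. To obtain part ii) we make a final modification of $f$.

The complement of $\{0\}\cup\{u_j:j\ge i_0N\}$ is a countable union of open intervals. On a bounded interval $(a,b)$ take the function $\exp(-1/((u-a)(b-u)))$. On a half-line with endpoint $a$ take $\exp(-1/|u-a|)$. Extend each function by zero, and let $\kappa$ be their sum with positive weights. If the weights decrease rapidly enough, then $\kappa\in C^\infty$, all its derivatives vanish at $0$ and at every $u_j$, and $|\kappa^{(3)}|\le\eta_j$ on $I_j$.

Replace $f$ by $f+t\kappa$ with $0<t<1$. This leaves the reference run unchanged. It changes $\tilde\varphi_j$ by $O(\eta_ju_j^2\|Z_j\|^2)$ and $F(\tilde x_j)$ by $O(\eta_ju_j^3\|Z_j\|^3)$. Hence (4.15) and the subsequent estimates remain valid.

By analyticity on each interval, $\kappa^{(3)}\ne0$ almost everywhere. The zero sets of $f^{(3)}+t\kappa^{(3)}$ for different $t$ are therefore disjoint up to null sets. All but countably many of them are null, and we fix such a $t$.

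On a set where $\dot f$ agrees with an affine function, $f^{(3)}$ vanishes almost everywhere. For the modified $f$ every such set is thus null. By Fubini's theorem, the equation $\dot f(u+h)-\dot f(u)=\ddot f(u)h$ holds only on a null set of pairs $(u,h)$. For the function (4.1) this is Assumption 1 ii). ∎

Three consequences of the construction are worth noting. First, a linear change of variables transforms $H_J$ into the identity matrix. There is thus an example with the usual choice $H_0=I$ and an open disc of starting points. Second, $F$ may be altered outside a neighborhood of the origin, so it can be given compact level sets. Third, (4.3) gives $\|H_j\|\ge D_j/\eta_j$. The matrices therefore grow geometrically, in agreement with Theorem 1, while $\|x_j\|$ is of order $1/j$.

## REFERENCES

[1] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback", Mathematics of Control, Signals, and Systems 17 (2005), pp. 38–56.

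[2] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", Journal of the Institute of Mathematics and its Applications 12 (1973), pp. 223–245.

[3] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis 26 (1989), pp. 727–739.

[4] Y.-H. Dai, "Convergence properties of the BFGS algorithm", SIAM Journal on Optimization 13 (2002), pp. 693–701.

[5] Y.-H. Dai, "A perfect example for the BFGS method", Mathematical Programming 138 (2013), pp. 501–530.

[6] J. E. Dennis, Jr. and J. J. Moré, "Quasi-Newton methods, motivation and theory", SIAM Review 19 (1977), pp. 46–89.

[7] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants", arXiv:2609.09686 (2026).

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points", Mathematical Programming 176 (2019), pp. 311–337.

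[9] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers", Proceedings of the 29th Conference on Learning Theory (2016), pp. 1246–1257.

[10] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, "On the nonconvergence of the DFP method", arXiv:2608.21708 (2026).

[11] W. F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions", Mathematical Programming 99 (2004), pp. 49–61.

[12] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too", preprint (2025).

[13] J. Nocedal and S. J. Wright, Numerical Optimization, second edition, Springer, New York, 2006.

[14] M. O'Neill and S. J. Wright, "Behavior of accelerated gradient methods near critical points of nonconvex functions", Mathematical Programming 176 (2019), pp. 403–427.

[15] K. Ritter, "Local and superlinear convergence of a class of variable metric methods", Mathematics Research Center Technical Summary Report #1949, University of Wisconsin–Madison, 1979.

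[16] J. Xu and J. Hu, "A counterexample to a three-step convergence bound for BFGS with exact line search", arXiv:2611.02719 (2026).
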